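# The price of the likelihood principle in bounded convex models

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood gambles price an action from the likelihood function alone. We ask how accurate any rule obeying the likelihood principle can be, and whether a prior helps. We consider independent observations with finitely many values, a compact convex set of models with bounded likelihood ratios per observation, and an action whose value is affine in the model. The experimenter may run a follow-up study and report one yes/no verdict. We determine, up to constant factors, the smallest worst-case error over models and follow-ups, and we show that Giang's pricing formula attains it. Hence no prior chosen independently of the follow-up improves on that formula by more than a constant factor. For identically distributed observations, obeying the principle costs as much as dividing the sample size by an effective dimension of the set of models.

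## 1 Likelihood gambles and protocols

A likelihood gamble $\{\ell_\theta/v_\theta\mid\theta\in\Theta\}$ lists, for each model $\theta$, its normalized likelihood $\ell_\theta$ and the expected utility $v_\theta\in[0,1]$ of an action under that model. Giang [6] axiomatizes preference over such gambles. For a decision maker with constant ambiguity premium $c\in\mathbb R$, he derives the price $V$ given by

$$\operatorname{logit}V=c+\ln\frac{\max_\theta \ell_\theta\,\alpha(v_\theta)}{\max_\theta \ell_\theta\,\beta(v_\theta)},\tag{1}$$

where $\alpha(v)=\min(1,e^{\operatorname{logit}v-c})$ and $\beta(v)=\min(1,e^{c-\operatorname{logit}v})$. The endpoints are handled by continuity.

This formula makes two commitments. It uses no prior, and it obeys the following principle [1].

**Likelihood principle (LP).** *Observations with proportional likelihood functions lead to the same decision, whichever experiments produced them.*

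Axioms do not tell us what either commitment costs in accuracy. We compute both costs for the following class of problems.

The sample $X=(X_1,\dots,X_n)$ has independent coordinates in a finite set $\Omega$. A model $\theta=(\theta_1,\dots,\theta_n)$ specifies their distributions, so the likelihood of a sample $x$ is $L_x(\theta)=\prod_i\theta_i(x_i)$.

**Assumption 1** *The set $\Theta$ is compact and convex, and its probabilities are positive. For some $B\ge1$, we have $p_i(y)\le B\,q_i(y)$ for all $p,q\in\Theta$, all $i$ and all $y\in\Omega$.*

**Assumption 2** *The value $v:\Theta\to[0,1]$ is affine.*

For example, $v_\theta$ may be the expected payoff of a bet on a fresh observation. Nothing is assumed about the dimension of $\Theta$.

LP compares different experiments, so its cost must be measured over a class of them. We use the sample $X$ followed by one bit.

**Definition 1** *A* protocol *assigns to each sample $x$ a continuous function $\lambda_x:\Theta\to[0,1]$. After $X=x$, a verdict $W$ is reported, which is "yes" with probability $\lambda_x(\theta)$ and "no" otherwise. The resulting likelihood function is $L_x\lambda_x$ or $L_x(1-\lambda_x)$.*

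The protocol is disclosed, the likelihood is correct, and no part of the sample is withheld. A constant $\lambda_x$ amounts to having no follow-up.

**Definition 2** *An* unrestricted rule *computes a price from the protocol, $X$ and $W$. A* likelihood rule *computes it from the normalized likelihood function only. Both may be tailored to $\Theta$, $n$ and $v$. The risk of a rule $\delta$ is*

$$R(\delta)=\sup_{\text{protocols}}\ \sup_{\theta\in\Theta}\ \mathbf E_\theta|\delta-v_\theta|.$$

Formula (1) is a likelihood rule. So is the posterior mean under any prior that does not depend on the protocol.

*Notation convention.* Fix $\mu\in\Theta$ and put

$$\|p-q\|^2=\sum_{i,y}\frac{(p_i(y)-q_i(y))^2}{\mu_i(y)}.$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $B$, unless stated otherwise.

## 2 The main theorem

**Definition 3** *The* modulus *of the action and the* effective dimension *of $\Theta$ are*

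$$\omega(s)=\max\{|v_p-v_q| : p,q\in\Theta,\ \|p-q\|\le s\},\qquad D=1+\sup_{\theta\in\Theta}\mathbf E_\theta\ln\frac{\max_qL_X(q)}{L_X(\theta)}.$$

The number $D$ measures how far the normalized likelihood of the true model falls below 1 on average. Convexity of $\Theta$ gives

$$\omega(Cs)\le C\,\omega(s)\quad\text{for } C\ge1.\tag{2}$$

**Theorem 1** *Suppose Assumptions 1 and 2 hold.*

*(i) Every likelihood rule $\delta$ has $R(\delta)\gtrsim\omega(\sqrt D)$.*

*(ii) The price (1) has $R(V)\lesssim\omega(\sqrt D)$, with a constant depending only on $B$ and $c$.*

*(iii) The smallest risk of an unrestricted rule is $\asymp\omega(1)$.*

*(iv) There is a sure amount $z$ such that every likelihood rule for choosing between the action and $z$ has worst-case expected regret $\gtrsim\omega(\sqrt D)$. For every $z$, choosing by (1) has worst-case expected regret at most $R(V)$.*

Here regret is $\max(v_\theta,z)$ minus the value of the chosen option. The lower bounds also cover randomized rules.

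Parts (i) and (ii) say that, once LP is accepted, giving up the prior costs only a constant factor. Formula (1) achieves this without using $B$ or $D$. Part (iii), a classical benchmark, shows that LP itself can be costly. For identically distributed observations, $\|p-q\|^2$ is proportional to $n$. The best likelihood rule with $n$ observations is then as accurate, up to constants, as the best unrestricted rule with $\lceil n/D\rceil$ observations.

The risk is a supremum over pairs, so the worst protocol for one model may differ from the worst protocol for another. The theorem therefore does not contradict the optimality of a Bayes rule on average over its own prior.

Sections 3–5 contain the proof.

## 3 Evidence exchangeability

We first show that a follow-up can turn two different samples into the same evidence. Only one kind of follow-up is needed.

Let $m$ be the smallest probability $\theta_i(y)$ occurring in $\Theta$, and let $N=\lceil5n/m\rceil$. A *replication* draws $N$ more observations from each $\theta_i$. Let $T_i$ be the vector of relative frequencies among the $N+1$ draws, including $X_i$. Write $L_x(T)=\prod_iT_i(x_i)$.

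A *test* after $X=x$ is specified by another sample $\tilde x$ and a number $b>0$. It reports "yes" with probability

$$\min\{1,\ b\,L_{\tilde x}(T)/L_x(T)\}.$$

A *replication protocol* selects one such test for each $x$ and reports only its verdict.

**Definition 4** *A* matched pair *is a random tuple $(\theta,X,\tilde\theta,\tilde X)$ with finitely many values, such that $X$ has law $\Pr_\theta$ given $\theta$, and $\tilde X$ has law $\Pr_{\tilde\theta}$ given $\tilde\theta$. Its* inversion *is*

$$S=\ln\frac{L_X(\tilde\theta)\,L_{\tilde X}(\theta)}{L_X(\theta)\,L_{\tilde X}(\tilde\theta)}.$$

A positive inversion means that the two samples fit better after their models are swapped.

**Lemma 1** *Let $\operatorname{Loss}(q,d)$ be a bounded nonnegative loss. Suppose a matched pair always satisfies*

$$\operatorname{Loss}(\theta,d)+\operatorname{Loss}(\tilde\theta,d)\ge\gamma\quad\text{for every decision }d.$$

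*Then the worst-case expected loss of every likelihood rule, over models and replication protocols, is at least $\frac\gamma4\,\mathbf E\min(1,e^{S/2})$.*

*Proof.* Given $T$, each $X_i$ is a uniformly chosen one of its $N+1$ draws. Thus $\Pr_q(X=x\mid T)=L_x(T)$ for every model $q$. Under the test $(\tilde x,b)$,

$$\Pr\nolimits_q(X=x,\text{ yes})=\mathbf E_q\min\{L_x(T),\,bL_{\tilde x}(T)\}.\tag{3}$$

Under the test $(x,1/b)$, applied after $\tilde x$, the probability of $(\tilde x,\text{yes})$ is the same function of $q$ divided by $b$. A likelihood rule must make the same decision in these two cases.

Next we bound the chance of "yes". Put $A_x=L_x(T)/L_x(q)$. Then $\mathbf E_qA_x=1$ and

$$\mathbf E_qA_x^2=\prod_i\Big(1+\frac{1-q_i(x_i)}{(N+1)q_i(x_i)}\Big)\le e^{1/5}<\tfrac54.$$

Hence $\mathbf E_q|A_x-1|\le\frac12$, and

$$\mathbf E_q\min(A_x,A_{\tilde x})=1-\tfrac12\mathbf E_q|A_x-A_{\tilde x}|\ge\tfrac12.$$

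Dividing (3) by $L_x(q)$ gives

$$\Pr\nolimits_q(\text{yes}\mid x)\ge\tfrac12\min\{1,\ bL_{\tilde x}(q)/L_x(q)\}.$$

For a value $(\theta,x,\tilde\theta,\tilde x)$ of the matched pair, choose $b$ so that $bL_{\tilde x}(\theta)/L_x(\theta)=e^{S/2}$. Then also $b^{-1}L_x(\tilde\theta)/L_{\tilde x}(\tilde\theta)=e^{S/2}$. Each of the two tests says "yes", under its own model, with probability at least $\frac12\min(1,e^{S/2})$.

Fix a likelihood rule. Let $F(q,x)$ be the supremum over tests of $\Pr_q(\text{yes}\mid x)$ times the loss at $q$ of the decision made after "yes". We have shown that

$$F(\theta,x)+F(\tilde\theta,\tilde x)\ge\tfrac\gamma2\min(1,e^{S/2}).$$

A protocol may choose its test separately for each $x$. So the worst-case expected loss is at least $\mathbf E_qF(q,X)$ for every $q$. Averaging over the matched pair completes the proof. ∎

## 4 Overfitting

We now construct a matched pair whose values differ by order $\omega(\sqrt D)$ and whose inversion exceeds $-1$ with constant probability. Each model will be chosen to overfit the sample of the other.

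For $p,q\in\Theta$, put $u^{p,q}_i(y)=q_i(y)/p_i(y)-1$. These numbers lie in $[B^{-1}-1,\,B-1]$ and have mean zero under $p_i$. Assumption 1 gives

$$B^{-1}\|q-p\|^2\le\sum_i\mathbf E_p\,u_i^{p,q}(X_i)^2\le B\|q-p\|^2.\tag{4}$$

Let $\mathrm{KL}$ denote the Kullback–Leibler divergence between laws of the whole sample. We use $u-\ln(1+u)\ge u^2/(2B)$ on the above interval, and $(a-a')\ln(a/a')\le(a-a')^2/\min(a,a')$. They yield

$$\mathrm{KL}(p,q)\ge\frac{\|q-p\|^2}{2B^2},\qquad \mathrm{KL}(p,q)+\mathrm{KL}(q,p)\le B\|q-p\|^2.\tag{5}$$

The next lemma is a one-sided form of the contraction principle [13].

**Lemma 2** *Let $X_1,\dots,X_n$ be independent with values in $\Omega$. Let $A(q)$ and $u_{q,i}(y)$ be continuous in a parameter $q$ ranging over a compact set, with $\mathbf Eu_{q,i}(X_i)=0$. Let $g_{q,i}(y)=\varphi_{i,y}(u_{q,i}(y))$, where each $\varphi_{i,y}$ is nondecreasing and $K$-Lipschitz. Then*

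$$\mathbf E\max_q\Big[A(q)+\sum_i\big(g_{q,i}(X_i)-\mathbf Eg_{q,i}(X_i)\big)\Big]\le\mathbf E\max_q\Big[A(q)+2K\sum_iu_{q,i}(X_i)\Big].$$

*Proof.* Put $f=g-\frac K2u$, which is a $\frac K2$-Lipschitz function of $u$. Write $u_i,f_i$ for values at $X_i$, and $u_i',f_i'$ for values at an independent copy $X_i'$. Let $\varepsilon_i$ be independent fair signs.

Apply Jensen's inequality, and then swap $X_i$ with $X_i'$ whenever $\varepsilon_i=-1$. This bounds the left side by

$$\mathbf E\max_q\Big[A+\sum_i\big(\tfrac K2(u_i+u_i')+\varepsilon_i(f_i-f_i')\big)\Big]\le\mathbf E\max_q\Big[A+\sum_i(Ku_i+2\varepsilon_if_i)\Big].$$

The inequality holds because the first bracket is the average of two processes, each distributed as the second bracket.

For one fair sign $\varepsilon$ and continuous functions $A'$ and $h$,

$$\mathbf E\max_q[A'(q)+\varepsilon h(q)]=\tfrac12\max_{q,q'}\big[A'(q)+A'(q')+|h(q)-h(q')|\big].$$

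Conditionally on $X$, we may therefore replace $2\varepsilon_if_i$ by $K\varepsilon_iu_i$, one index at a time, without decreasing the expectation. This leaves

$$\mathbf E\max_q\Big[A+2K\sum_{i:\varepsilon_i=1}u_i\Big].$$

The missing terms are independent of the others and have mean zero. By Jensen's inequality, adding them does not decrease the expectation. ∎

Define

$$w_p(s)=\mathbf E_p\max_{q\in\Theta,\ \|q-p\|\le s}\ \sum_iu_i^{p,q}(X_i).$$

For the rest of the proof, let $r$ be the largest number in $\{1,2,4,\dots\}$ such that

$$w_p(r)\ge r^2-1\quad\text{for some }p\in\Theta.\tag{6}$$

It exists because $0\le w_p\le nB$. By maximality, $w_\theta(2r)\le4r^2$ for every $\theta$.

We need two nonnegative statistics, with maxima taken over $q\in\Theta$:

$$M_\theta(x)=\max_{\|q-\theta\|\le2r}\sum_iu_i^{\theta,q}(x_i),\qquad H_\theta(x)=\max_q\Big[\ln\frac{L_x(q)}{L_x(\theta)}+\frac{\|q-\theta\|^2}{4B^2}\Big].$$

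**Lemma 3** *For every $\theta\in\Theta$, we have $\mathbf E_\theta M_\theta^2\le28Br^4$ and $\mathbf E_\theta H_\theta\le36B^5r^2$. In particular, $D\le37B^5r^2$.*

*Proof.* We use Corollary 1.1 of Klein and Rio [10]. It concerns $Z=\sup_f\sum_if_i(X_i)$, where the $X_i$ are independent, the class is countable, $|f_i|\le1$ and $\mathbf Ef_i(X_i)=0$. It states that

$$\operatorname{Var}Z\le\sup_f\sum_i\mathbf Ef_i(X_i)^2+2\mathbf EZ.$$

Apply it to $M_\theta/B$, using a countable dense set of models. By (4), $\operatorname{Var}M_\theta\le4Br^2+8Br^2$. Since $\mathbf E_\theta M_\theta\le4r^2$, the first bound follows.

The log-likelihood ratio is the centered sum of the terms $\ln(1+u_i^{\theta,q}(X_i))$, minus $\mathrm{KL}(\theta,q)$. The function $\ln(1+u)$ is $B$-Lipschitz on the relevant interval. So (5) and Lemma 2 give

$$\mathbf E_\theta H_\theta\le\mathbf E_\theta\max_q\Big[2B\sum_iu_i^{\theta,q}(X_i)-\frac{\|q-\theta\|^2}{4B^2}\Big].$$

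If $\|q-\theta\|\le2r$, the bracket is at most $2BM_\theta$. If $\|q-\theta\|=s>2r$, shrinking $q$ toward $\theta$ shows that the sum is at most $sM_\theta/(2r)$. The bracket is then at most

$$\frac{BsM_\theta}r-\frac{s^2}{4B^2}\le\frac{B^4M_\theta^2}{r^2}.$$

Hence $\mathbf E_\theta H_\theta\le8Br^2+28B^5r^2$. Finally, $D\le1+\sup_\theta\mathbf E_\theta H_\theta$. ∎

**Lemma 4** *Let $t=1/(50B)$. There are a number $z\in[0,1]$ and a matched pair such that*

$$v_\theta\le z-\tfrac t2\omega(r),\qquad v_{\tilde\theta}\ge z+\tfrac t2\omega(r),\qquad\Pr(S>-1)\ge\frac{t^2}{576B}.$$

*Moreover, $r^2\le200BD$.*

*Proof.* Take $p$ from (6), and let $Q=\{q\in\Theta:\|q-p\|\le r\}$. Choose $p^+,p^-\in\Theta$ with $\|p^+-p^-\|\le r$ and $v_{p^+}-v_{p^-}=\omega(r)$. For $q\in Q$, define the models

$$\theta^\pm(q)=(1-4t)p+tq+3tp^\pm\in\Theta.$$

Put $z=(1-3t)v_p+\frac{3t}2(v_{p^+}+v_{p^-})$. Since $|v_q-v_p|\le\omega(r)$ on $Q$, all $q,q'\in Q$ satisfy

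$$v_{\theta^-(q')}\le z-\tfrac t2\omega(r),\qquad v_{\theta^+(q)}\ge z+\tfrac t2\omega(r),\qquad\|\theta^+(q)-\theta^-(q')\|\le5tr.\tag{7}$$

*Step 1: both families can overfit.* Define

$$G^\pm(x,q)=\ln\frac{L_x(\theta^\pm(q))}{L_x(p)}-\mathbf E_p\ln\frac{L_X(\theta^\pm(q))}{L_X(p)}.$$

This is the centered sum of the terms $\psi^\pm_{i,x_i}(u_i^{p,q}(x_i))$, where

$$\psi^\pm_{i,y}(u)=\ln\big(1+3t\,u_i^{p,p^\pm}(y)+tu\big).$$

For $-1\le u\le B$, the derivative of $\psi^\pm_{i,y}$ lies between $t/(1+4tB)$ and $k=t/(1-4t)$. Thus $ku-\psi^\pm_{i,y}(u)$ is nondecreasing and $8tBk$-Lipschitz.

Split $ku$ into $\psi^\pm$ and this remainder, and apply Lemma 2 to the remainder. We obtain

$$k\,w_p(r)\le\mathbf E_p\max_{q\in Q}G^\pm(X,q)+16tBk\,w_p(r).$$

Since $16tB<\frac12$,

$$\mathbf E_p\max_{q\in Q}G^\pm(X,q)\ge\tfrac12k\,w_p(r).\tag{8}$$

*Step 2: the pair.* Let $Z$ and $\tilde Z$ be independent samples from $p$. Fixing a maximizer for each possible sample, let $q^+$ maximize $G^+(Z,\cdot)$ on $Q$, and let $q^-$ maximize $G^-(\tilde Z,\cdot)$. Put

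$$\tilde\theta=\theta^+(q^+),\qquad\theta=\theta^-(q^-).$$

Independently for each $i$, set $X_i=Z_i$ with probability $1-4t$. Otherwise draw $X_i$ afresh from $(q_i^-+3p_i^-)/4$. Construct $\tilde X$ in the same way from $\tilde Z$ and $(q^++3p^+)/4$.

Given $\tilde Z$, which determines $\theta$, the sample $Z$ still has law $\Pr_p$. So $X$ has law $\Pr_\theta$. The same argument applies to $\tilde X$, and we have a matched pair. Its values satisfy the required bounds by (7).

*Step 3: the mean inversion.* Put $d_i(y)=\ln(\tilde\theta_i(y)/\theta_i(y))$, so that $S=\sum_i(d_i(X_i)-d_i(\tilde X_i))$. By construction,

$$\mathbf E[d_i(X_i)\mid Z,\tilde Z]=(1-4t)\big(d_i(Z_i)-\langle p_i,d_i\rangle\big)+\langle\theta_i,d_i\rangle.$$

Together with the corresponding identity for $\tilde X_i$, this gives

$$\begin{aligned}\mathbf E[S\mid Z,\tilde Z]={}&(1-4t)\big[G^+(Z,q^+)+G^-(\tilde Z,q^-)-G^-(Z,q^-)-G^+(\tilde Z,q^+)\big]\\&-\mathrm{KL}(\theta,\tilde\theta)-\mathrm{KL}(\tilde\theta,\theta).\end{aligned}$$

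The last two terms in the bracket have mean zero, because $q^-$ is independent of $Z$ and $q^+$ is independent of $\tilde Z$. By (5)–(8),

$$\mathbf ES\ge t(r^2-1)-25Bt^2r^2=\tfrac t2r^2-t.$$

Hence

$$\mathbf E(S+1)\ge\tfrac t2r^2.\tag{9}$$

*Step 4: conclusions.* Since $\ln(1+u)\le u$ and $\|\tilde\theta-\theta\|\le2r$,

$$S\le M_\theta(X)+M_{\tilde\theta}(\tilde X).$$

By Lemma 3, the positive part of $S+1$ has $L^2$ norm at most $1+2\sqrt{28B}\,r^2\le12\sqrt B\,r^2$. Cauchy–Schwarz and (9) give

$$\tfrac t2r^2\le12\sqrt B\,r^2\,\Pr(S>-1)^{1/2},$$

which is the stated probability bound.

Finally, $S$ is the sum of two log-likelihood ratios against true models. Each has mean at most $D-1$. So (9) gives $tr^2/2\le2D$, that is, $r^2\le200BD$. ∎

## 5 Pricing under a constant ambiguity premium

One more lemma is needed. It says that a model can pull the price (1) only in proportion to its likelihood.

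**Lemma 5** *If $\ell$ is a continuous normalized likelihood function on $\Theta$, then for every $z\in[0,1]$,*

$$|V-z|\le(1+e^{|c|})\max_q\ell_q|v_q-z|.$$

*Proof.* The substitution $v\mapsto1-v$, $c\mapsto-c$ sends $V$ to $1-V$. We may therefore assume $V>z$. Let $\operatorname{logit}\rho=c$, and choose $\hat q$ with $\ell_{\hat q}=1$.

If $v_{\hat q}\ge\rho$, the numerator in (1) is 1 and the denominator is at least $\beta(v_{\hat q})$. Then $V\le v_{\hat q}$, which suffices.

Otherwise the denominator is 1. Let $q$ attain the numerator, and put $a=\min(v_q,\rho)$. Then $V=\ell_qa/(\ell_qa+1-a)$, so

$$0<V-z=\frac{\ell_qa(1-z)-z(1-a)}{\ell_qa+1-a}\le\frac{\ell_q(a-z)}{\ell_qa+1-a}\le\frac{\ell_q(v_q-z)}{1-\rho}.$$

Since $1/(1-\rho)=1+e^c$, the lemma follows. ∎

*Proof of Theorem 1.* Lemmas 3 and 4 give $r^2\asymp D$. By (2), $\omega(r)\asymp\omega(\sqrt D)$.

(i) For the pair in Lemma 4, the errors of any price at $\theta$ and at $\tilde\theta$ sum to at least $t\omega(r)$. Lemma 1 gives

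$$R(\delta)\ge\frac{t\,\omega(r)}4\cdot e^{-1/2}\cdot\frac{t^2}{576B}.$$

Randomized rules are covered by regarding a decision as a probability distribution.

(ii) Fix a protocol and a true model $\theta$. Let $I=-\ln\Pr_\theta(W\mid X)$. Its mean is the conditional entropy of one bit, so $\mathbf E_\theta I\le\ln2$.

The verdict multiplies any likelihood ratio against $\theta$ by at most $e^I$. Writing $y=\|q-\theta\|^2/(4B^2)$, the final normalized likelihood therefore satisfies

$$\ell_q\le\min(1,e^{H_\theta+I-y}).$$

It follows that $\ell_q^2y\le\ell_qy\le H_\theta+I+1$. By (2), $|v_q-v_\theta|\le\omega(r)(1+\|q-\theta\|/r)$. Lemma 5 with $z=v_\theta$ now gives

$$|V-v_\theta|\le(1+e^{|c|})\,\omega(r)\Big(1+\frac{2B}r\sqrt{H_\theta+I+1}\Big).$$

Take expectations and use Jensen's inequality and Lemma 3.

(iii) Choose $p,q$ with $\|p-q\|\le B^{-1/2}$ and $|v_p-v_q|\ge B^{-1/2}\omega(1)$. By (5) and Pinsker's inequality, their sample laws have total variation distance at most $2^{-1/2}$. With no follow-up, every rule thus has error at least $\frac12(1-2^{-1/2})|v_p-v_q|$ at one of them.

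For the upper bound, write $v_p-v_q=\langle a,p-q\rangle$ and $\|g\|_*^2=\sum_{i,y}\mu_i(y)g_i(y)^2$. The minimax theorem gives

$$\omega(1)=\max_{h\in\Theta-\Theta}\ \inf_g\big[\langle a-g,h\rangle+\|g\|_*\big]=\min_g\Big[\max_{h\in\Theta-\Theta}\langle a-g,h\rangle+\|g\|_*\Big].$$

For a minimizing $g$, ignore the verdict and use the price

$$v_\mu+\sum_i\big(g_i(X_i)-\langle g_i,\mu_i\rangle\big).$$

Its absolute bias is at most the first term in the last bracket, and its standard deviation is at most $\sqrt B\|g\|_*$. Its risk is therefore at most $\sqrt B\,\omega(1)$. Truncating it to $[0,1]$ can only help.

(iv) Take $z$ from Lemma 4. The regrets of any choice at $\theta$ and at $\tilde\theta$ sum to at least $t\omega(r)/2$, so Lemma 1 applies again. If (1) leads to the wrong choice, then $z$ lies between $V$ and $v_\theta$, and the regret is at most $|V-v_\theta|$. ∎

## 6 Two examples

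### Coins

Let the observations be coin tosses with biases $\theta_i\in[\frac14,\frac34]$, so that $B=3$. The action pays 1 if a fresh toss of a uniformly chosen coin lands heads. Thus $v_\theta=\frac1n\sum_i\theta_i$.

Each set of models in Table 1 contains all constant bias vectors. Taking $\mu_i\equiv\frac12$ gives $\omega(s)=\min(\frac12,\,s/(2\sqrt n))$.

| Models | $D$ | Best unrestricted rule | Best likelihood rule, and formula (1) |
|---|---|---|---|
| One coin, $n$ tosses | $\asymp1$ | $\asymp n^{-1/2}$ | $\asymp n^{-1/2}$ |
| $k$ coins, $n/k$ tosses each | $\asymp k$ | $\asymp n^{-1/2}$ | $\asymp\sqrt{k/n}$ |
| $\lvert\theta_i-\theta_j\rvert\le(\lvert i-j\rvert/n)^\gamma$, $0<\gamma<\frac12$ | $\ge n^{1-\gamma}/3$ | $\asymp n^{-1/2}$ | $\gtrsim n^{-\gamma/2}$ |

Table 1: Worst-case pricing errors with a one-bit follow-up, for fixed $c$.

To check the first two rows, consider a coin of bias $p$ with frequency $\hat p$ in $j$ tosses. Its maximized log-likelihood ratio is at most $j(\hat p-p)^2/(p(1-p))$, which has mean 1. At $p=\frac12$, concavity and Pinsker's inequality show that the admissible bias $(\hat p+\frac12)/2$ gains at least $j(\hat p-\frac12)^2$, which has mean $\frac14$. Hence $1+k/4\le D\le1+k$.

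For the last row, let all true biases be $\frac12$. Move each bias by $n^{-\gamma}/4$ toward its observed outcome. The resulting model is admissible and gains $n\ln(1+n^{-\gamma}/2)\ge n^{1-\gamma}/3$.

For a single coin, LP costs only a constant factor. For $k$ coins, a likelihood rule cannot learn their average to a better order of accuracy than it learns one of them. In the last row, its error for the average is of larger order than $n^{-\gamma/(2\gamma+1)}$, the classical rate for estimating the entire bias curve.

### One more measurement

The replications in Section 3 are large, although only one bit is reported. In the Gaussian model, a single ordinary observation already forces a bound of the same kind.

Here $\Theta\subset\mathbb R^d$ is compact and convex, $v$ is affine, and $\omega$ is defined with the Euclidean norm. We observe $X\sim N(\theta,I_d)$. A protocol then chooses a vector $w$ with $\|w\|\le1$, depending on $X$ and possibly on chance, and observes $Y\sim N(\langle w,\theta\rangle,1)$.

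**Theorem 2** *Let $s\ge1$. Suppose $\Theta$ contains at least $e^{25s^2}$ points whose mutual distances lie in $[s,4s]$. Then every measurable likelihood rule has worst-case error at least $\omega(s)/20$ over models and these protocols.*

This is the kind of packing condition that governs estimation of the whole vector $\theta$ [15]. The theorem turns it into a lower bound for each single affine value.

*Proof.* Let $U$ be uniform on the given points. Let $\xi$ be an independent standard normal vector, and put $Z=U+\frac56\xi$. Draw $\tilde U$ from the posterior of $U$ given $Z$, and put $\tilde\xi=\frac65(Z-\tilde U)$. Then $(\tilde U,\tilde\xi)$ has the same law as $(U,\xi)$.

The mutual information of $U$ and $Z$ is at most $\frac12(\frac65)^2(4s)^2=11.52s^2$. Fano's inequality gives $\Pr(\tilde U\ne U)\ge\frac12$.

Choose $p^\pm$ with $\|p^+-p^-\|\le s$ and $v_{p^+}-v_{p^-}=\omega(s)$. With an independent fair sign $\sigma$, put

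$$\theta=\tfrac15(4U+p^{-\sigma}),\qquad\tilde\theta=\tfrac15(4\tilde U+p^{\sigma}),\qquad X=\theta+\xi,\qquad\tilde X=\tilde\theta+\tilde\xi.$$

Write $h=\tilde U-U$ and $g=\sigma(p^+-p^-)$. Then

$$\Delta:=\tilde\theta-\theta=\tfrac15(4h+g),\qquad e:=X-\tilde X=\tfrac15(2h-g).$$

If $h\ne0$, then $\|h\|\ge s\ge\|g\|$. So $e\ne0$ and

$$\langle e,\Delta\rangle-\|e\|^2=\tfrac2{25}\big(2\|h\|^2+\langle h,g\rangle-\|g\|^2\big)\ge0.$$

In this case, put $w=e/\sqrt{\langle e,\Delta\rangle}$. It satisfies $\|w\|\le1$ and $w\langle w,\Delta\rangle=e$. If $h=0$, put $w=0$.

Let $Y=\langle w,\theta\rangle+\eta$ and $\tilde Y=\langle w,\tilde\theta\rangle+\eta$, where $\eta$ is an independent standard normal variable. For each fixed value of $\theta$, the conditional law of $w$ given $X$ defines a protocol. The same holds for $\tilde\theta$ and $\tilde X$.

The likelihood of $q$ from $(X,w,Y)$ is proportional to

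$$\exp\big(\langle X+wY,q\rangle-\tfrac12\|q\|^2-\tfrac12\langle w,q\rangle^2\big).$$

When $h\ne0$, we have $X+wY=\tilde X+w\tilde Y$, so the rule names the same price in both cases. Twice its worst-case error is therefore at least

$$\mathbf E\big[\,|v_{\tilde\theta}-v_\theta|\,;\,h\ne0\,\big].$$

Averaging first over $\sigma$ bounds this below by $\frac15\omega(s)\cdot\frac12$. ∎

For instance, take $\Theta=[0,1]^d$ with $d\ge256$, and let $v$ be the mean coordinate. The Varshamov–Gilbert bound supplies $e^{d/8}$ points of $\{0,\frac18\}^d$ that meet the hypothesis with $s=\sqrt d/16$. Every likelihood rule then has worst-case error at least $1/320$. Averaging the coordinates of $X$ has error at most $d^{-1/2}$.

## 7 Related works

Likelihood gambles and formula (1) are due to Giang and Shenoy [7] and Giang [6]. We use the formula but not the representation theorems. Cattaneo [3] develops a general theory of likelihood decision functions, including their asymptotic properties. Theorem 1 compares one such rule with every rule obeying LP, at every sample size.

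The closest predecessor of our lower bound is due to Robins and Ritov [17]. In a stratified sampling model, they show that procedures ignoring known selection probabilities cannot be uniformly consistent. Ritov, Bickel, Gamst and Kleijn [16] give further examples, including stopping rules that bias a given Bayesian analysis. Those results concern particular models. Theorem 1 covers every model satisfying Assumptions 1 and 2, needs only one additional bit, and gives a matching upper bound. We do not know an earlier result with this scope.

Kirichenko and Grünwald [9] also take the worst case jointly over the model and the protocol, in their case a stopping time. Lattimore [12] proves lower bounds for regression with adaptive covariates that apply to all estimators. In our setting an unrestricted rule can always discard the follow-up, so the additional error is caused by LP.

The modulus $\omega$ and the benchmark in Theorem 1(iii) come from Donoho and Liu [5]; see also Juditsky and Nemirovski [8]. Bounding likelihood estimators by local empirical processes, as in Lemma 3, is standard [2, 4]. Birgé and Massart [2] show that the resulting rates can be worse than minimax. Theorem 1 shows that, for our models and protocols, these rates bind every likelihood rule.

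That valid extra data can defeat an optimal procedure is familiar from monotone adversaries in community detection [14] and classification [11]. Our experimenter inserts no chosen data: the verdict is random, and its correct likelihood is used. Lemma 1 extends Le Cam's two-point method to pairs of different samples. Its test borrows the form of the Metropolis acceptance probability.

## 8 Conclusion and further work

For bounded convex models, affine values and one-bit follow-ups, likelihood gambles are minimax up to constant factors among all rules obeying the likelihood principle. Their error is of order $\omega(\sqrt D)$, against $\omega(1)$ for unrestricted rules. No protocol-independent prior closes this gap.

Several questions remain. Our constants are far from sharp. The proof uses convexity and bounded likelihood ratios, so it does not cover, for example, coins whose biases range over all of $[0,1]$. Finally, a prior may help when the follow-up is restricted to a small study. Theorem 2 limits that help in the Gaussian case, and we have not determined it for general discrete models.
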